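# Exact Community Recovery with Logarithmically Many Known, Unknown, or Partially Known Auxiliary Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a network may depend on many node attributes besides the community of interest, each with only a slight effect. We find the exact recovery threshold for a model of this situation. The model has two symmetric communities, logarithmic degree, and $\Theta(\log n)$ independent uniform binary auxiliary variables per node, each multiplying the edge probabilities by $1+O(1/\sqrt{\log n})$. Every auxiliary value is hidden independently with probability $\epsilon\in[0,1]$. We assume known parameters, unequal edge rates within and between communities, and finitely many types of auxiliary variables, each of which affects the edges between communities.

We give an explicit exponent $\gamma$ such that exact recovery is impossible for $\gamma<1$ and achievable in polynomial time for $\gamma>1$. The exponent couples a Chernoff–Hellinger optimization to the fixed point of a density evolution equation. When nothing is revealed and every auxiliary variable is at or below its own Kesten–Stigum threshold, ignoring these variables is optimal. Sufficiently many variables above that threshold, with unequal strengths within and between communities, bring $\gamma$ arbitrarily close to the limit imposed by isolated nodes.

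## I. Introduction

Exact recovery asks for the community label of every node of a graph. For two symmetric communities with edge probabilities $q_\pm\log n/n$, the threshold is $\frac12(\sqrt{q_+}-\sqrt{q_-})^2=1$ [2], [3]. For the general stochastic block model it is given by the Chernoff–Hellinger divergence [4]. Both thresholds come from a test for a single node, in which a genie reveals the labels of all other nodes.

Esmaeili and Nosratinia [1] pointed out that communities rarely account for all the dependence among edges. They added auxiliary latent variables, which shape the graph but are independent of the communities. They then asked how the threshold changes when these variables are known, unknown, or partially known.

With a fixed number of finite-valued auxiliary variables, the model is a block model on finitely many micro-communities. If these have distinct connection profiles, almost all auxiliary values can be learned from the graph [4], so uncertainty about the neighbors of a node costs nothing. This changes when a node has about as many auxiliary variables as edges. Its edges then carry only a bounded amount of information about each variable, while the variables together still change the edge probabilities by constant factors.

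We answer the question of [1] in this regime, for the two-community model of Section II under Assumption 1. One formula gives the threshold for every erasure probability (Theorem 1), and a polynomial-time algorithm attains it (Theorem 2). When the auxiliary variables act with unequal strengths within and between communities, the formula has three consequences.

- The genie-aided test gives the wrong threshold as soon as a constant fraction of the auxiliary values is hidden.
- A type of unknown auxiliary variable changes the exact recovery threshold of the communities precisely when it lies above its own Kesten–Stigum threshold.
- The threshold moves continuously and strictly with the fraction of revealed values.

The main difficulty is that the nuisance is never estimated consistently, yet the error probability of a node must be found on the scale $1/n$. The final test uses $\Theta(\log n)$ noisy features of each of $\Theta(\log n)$ neighbors, and even slight correlations among the features could change its exponent. We show that a semidefinite program, followed by message passing, reproduces features that are conditionally independent on a tree, with error $\exp(-c\log^{3/4}n)$. A multiplicative form of Lindeberg's replacement argument then gives the exponent.

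Sharp thresholds are known for block models with observed side information [5]–[7] and observed geometry [8]. Degree parameters and latent geometric kernels are considered in [9], [10]. The closest phenomena occur in high-dimensional Gaussian mixtures and contextual block models [11], [12], where an imperfectly estimated mean shifts the threshold, and in correlated block models [13], where a latent matching is only partly recovered. Our edge probabilities have the multiplicative attribute form of Kim and Leskovec [14]. Inference of related latent structures is studied in [15], [16]. We know of no earlier exact recovery threshold that depends on a density evolution fixed point.

Several tools are borrowed. The density evolution equation is that of the binary block model [17], [18]. The Bethe Hessian was introduced in [19], and its null vectors are used in [20], [21]. Approximating eigenvectors by tree martingales follows [22], and using delocalization to withstand corrupted rows is close to an idea of [23]. We also use fourth-moment component analysis [24], the Lindeberg principle [25], and the random matrix bounds of [26].

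*Notation:* We write $d=\log n$ and identify the signs $\pm$ with $\pm1$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $*$ is the entrywise product. Constants $c,C>0$ may depend on the fixed parameters. "With high probability" means with probability $1-o(1)$.

## II. System Model

Node $v\in[n]$ has a community label $x_v\in\{\pm1\}$ and auxiliary variables $y_v\in\{\pm1\}^M$. All these signs are independent and uniform. Auxiliary variable $k$ has a *type* $\theta^k=(\theta^k_+,\theta^k_-)$ from a fixed finite subset of $\mathbb R^2$. The number of variables of type $\theta$ is $M_\theta=(\mu_\theta+o(1))d$, where $\mu_\theta>0$.

Given $x$ and $y$, the edges $A_{uv}$ are independent. With $s=x_ux_v$, their probabilities are

$$
p_{uv}=\frac dn\,q_sK_s(y_u,y_v),\qquad K_s(y,y')=\prod_{k=1}^M(1+\rho_{s,k}\,y_ky'_k),\qquad \rho_{s,k}=\frac{\theta^k_s}{\sqrt d}. \tag{1}
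$$

The factor $K_s$ has mean one, and its second moment tends to $\exp(\sum_\theta\mu_\theta\theta_s^2)$. We put $\bar q=(q_++q_-)/2$. With a single factor of constant strength, (1) is the binary model of [1].

The detector observes $A$ and $\bar y$. Independently for each pair $(v,k)$, we have $\bar y_{vk}=0$ with probability $\epsilon$ and $\bar y_{vk}=y_{vk}$ otherwise. Thus $\epsilon=0$, $\epsilon=1$ and $0<\epsilon<1$ are the known, unknown and partially known cases. *Exact recovery* means $\mathbb P(\hat x=\pm x)\to1$.

**Assumption 1.** The rates $q_+,q_-$ are positive and distinct, and $\theta_-\ne0$ for every type. The parameters $q_\pm,\theta,\mu_\theta,\epsilon$ are fixed. The detector knows them and knows the type of each variable.

This assumption is in force throughout.

## III. Exact Recovery under Optimal Detection

The signal-to-noise ratio of one auxiliary variable of type $\theta$ is

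$$
\lambda_\theta=\tfrac12(q_+\theta_+^2+q_-\theta_-^2). \tag{2}
$$

Its Kesten–Stigum threshold, given the communities, is $\lambda_\theta=1$. For a standard normal $g$, define

$$
F(z)=\mathbb E\tanh(z+\sqrt z\,g),\qquad \Phi_\lambda(m)=1-\epsilon+\epsilon F(\lambda m). \tag{3}
$$

**Lemma 1.** *Let $\lambda>0$, and let $m^*$ be the largest fixed point of $\Phi_\lambda$ in $[0,1]$. The iterates of $\Phi_\lambda$ from any point of $(0,1]$ converge to $m^*$. The value $m^*$ is continuous in $(\lambda,\epsilon)$, is strictly decreasing in $\epsilon$, and equals $1$ at $\epsilon=0$. It vanishes if and only if $\epsilon=1$ and $\lambda\le1$.*

*Proof.* See Appendix A. ∎

Write $m^*_\theta$ for this fixed point at $\lambda=\lambda_\theta$. It measures how well the rest of the graph determines an auxiliary value of a neighbor.

Each auxiliary variable supplies a small test between the hypotheses $x_v=\sigma$, for $\sigma=\pm$. Fix $z=(z_+,z_-)\in[0,\infty)^2$. A uniform sign $Y$ is drawn. One observes its erased version $\bar Y$, together with variables $S_s\sim\mathcal N(z_s\theta_{\sigma s}Y,z_s)$, $s=\pm$, which are independent given $Y$.

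Let $\mathbb E_0$ refer to the law in which $\bar Y$ and $S_s\sim\mathcal N(0,z_s)$ are all independent. The likelihood ratio of hypothesis $\sigma$ with respect to this law is

$$
\Lambda^\theta_\sigma(\bar Y,S;z)=e^{-\frac12\sum_sz_s\theta_{\sigma s}^2}\Big[\cosh\Big(\sum_s\theta_{\sigma s}S_s\Big)+\bar Y\sinh\Big(\sum_s\theta_{\sigma s}S_s\Big)\Big]. \tag{4}
$$

For $t\in[0,1]$, $\alpha\in[0,\infty)^2$ and $m=(m_\theta)$, define

$$
\mathcal C^\theta_t(z)=-\log\mathbb E_0\big[(\Lambda^\theta_+)^t(\Lambda^\theta_-)^{1-t}\big], \tag{5}
$$

$$
I_\sigma(\alpha)=\sum_{s=\pm}\Big[\alpha_s\log\frac{2\alpha_s}{q_{\sigma s}}-\alpha_s+\frac{q_{\sigma s}}2\Big], \tag{6}
$$

$$
\Psi(\alpha,t;m)=tI_+(\alpha)+(1-t)I_-(\alpha)+\sum_\theta\mu_\theta\,\mathcal C^\theta_t(m_\theta\alpha). \tag{7}
$$

Here $I_\sigma(\alpha)$ is the exponent for having $\alpha_sd$ neighbors in community $s$. Finally, let

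$$
\Gamma(m)=\min_{\alpha}\max_{t\in[0,1]}\Psi(\alpha,t;m),\qquad \gamma=\Gamma(m^*). \tag{8}
$$

The function $\mathcal C^\theta_t$ is nonnegative, is concave in $t$, and vanishes at $t=0,1$. Since $I_\sigma(\alpha)\to\infty$ as $|\alpha|\to\infty$, the minimum is attained and $\Gamma$ is continuous in $(m,q_\pm,\epsilon)$.

**Theorem 1.** *In model (1) under Assumption 1, exact recovery is possible if $\gamma>1$. If $\gamma<1$, every estimator satisfies $\mathbb P(\hat x=\pm x)\to0$.*

*Proof.* The first statement follows from Theorem 2. For the second, see Appendix C. ∎

Let $\gamma_0=\frac12(\sqrt{q_+}-\sqrt{q_-})^2$ be the exponent without auxiliary variables. We always have $\gamma_0\le\gamma\le\bar q$. The upper bound corresponds to $\alpha=0$, that is, to an isolated node.

**Corollary 1 (known variables).** *If $\epsilon=0$, then*

$$
\gamma=\bar q-\sqrt{q_+q_-}\,\exp\Big(-\frac18\sum_\theta\mu_\theta(\theta_+-\theta_-)^2\Big).
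$$

**Corollary 2 (unknown variables).** *Let $\epsilon=1$, and call a type active if $\lambda_\theta>1$ and $|\theta_+|\ne|\theta_-|$. Deleting an inactive type leaves $\gamma$ unchanged, and deleting an active type strictly decreases it. In particular, $\gamma=\gamma_0$ if and only if no type is active. If $\theta$ is active, then $\gamma\to\bar q$ as $\mu_\theta\to\infty$.*

**Corollary 3 (partially known variables).** *The exponent $\gamma$ is continuous in $\epsilon\in[0,1]$. It is strictly decreasing in $\epsilon$ if some type has $\theta_+\ne\theta_-$. If $\epsilon>0$ and some type has $|\theta_+|\neq|\theta_-|$, then $\gamma<\Gamma(\mathbf 1)$.*

*Proof.* See Appendix E. ∎

**Remark 1.** The value $\Gamma(\mathbf 1)$ corresponds to the test in which a genie reveals all latent variables of all other nodes. Corollary 3 shows that this test, which is sharp in [2]–[4], is too optimistic here.

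**Remark 2.** For unknown auxiliary variables, [1, Theorem 3] states a criterion based on profiles summed over the auxiliary variable. Its analogue here is $\gamma_0>1$, and Corollary 2 determines when that exponent is the right one.

The criterion is not necessary in general, even for one auxiliary variable. In the notation of [1], take uniform priors and $(q_0,q_1,q_2,q_3)=c(4,3,1,2)$. The summed profiles coincide, but the four rows of $Q$ are distinct, so all micro-communities are recoverable for large $c$ by [4]. No result of [1] is used below.

## IV. Semidefinite Programming Results

We now describe an estimator that attains the threshold. Its semidefinite program is needed when no auxiliary value is revealed, since message passing then has no starting point.

Fix integers $J\ge5$ and $L\ge1$, and put $\beta=1-2/J$. Split the nodes into $J$ groups whose sizes differ by at most one. In round $j$, group $j$ is the *test group*, the next group in cyclic order is the *reservoir*, and the remaining $N=\beta n+O(1)$ nodes form the *bulk* $B$.

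When $\epsilon=1$, we may assume $\theta_->0$ for all types. Indeed, replacing $y_{vk}$ by $x_vy_{vk}$ for all $v$ changes the sign of $\theta^k_-$ and preserves the law of $(x,A)$. It also preserves (5), by the substitution $S_-\to-S_-$. Types that become equal are merged.

### A. Initial community labels

Let $\tilde x$ be the signs of a leading singular vector of $A-(\bar qd/n)\mathbf 1\mathbf 1^T$ on the reservoir. For $v\in B$, let $\hat x_v$ be the sign of $(q_+-q_-)\sum_uA_{uv}\tilde x_u$, where $u$ ranges over the reservoir.

### B. Initial auxiliary messages

We place messages $\hat\xi^0_{u\to v,k}$ on the directed edges of the bulk. If $\epsilon<1$, take $\hat\xi^0_{u\to v,k}=\bar y_{uk}$. If $\epsilon=1$ and $\beta\lambda_{\theta^k}\le1$, take zero.

For each remaining type $\theta$, choose weights $\omega=(\omega_+,\omega_-)$ as follows. Write $\kappa(\vartheta)=\frac\beta2\sum_sq_s\omega_s\vartheta_s$, and require

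$$
\tau^2:=\frac\beta2\sum_sq_s\omega_s^2<1,\qquad\kappa(\theta)=1,\qquad\kappa(\vartheta)\ne1 \tag{9}
$$

for every $\vartheta\neq\theta$ of the form $(\theta'_+,\pm\theta'_-)$ with $\theta'$ a type. The point $\omega=\theta/(\beta\lambda_\theta)$ meets the first two conditions. The third excludes only finitely many points of the line $\kappa(\theta)=1$, so a valid choice exists.

Put $\nu=1/(1-\tau^2)$ and $w_{uv}=\omega_{x_ux_v}/\sqrt d$. The centered Bethe Hessian on $B$ is

$$
H_{uv}=\mathbb 1_{u=v}\Big(1+\sum_{c\in B}\frac{A_{uc}w_{uc}^2}{1-w_{uc}^2}\Big)-\frac{A_{uv}w_{uv}}{1-w_{uv}^2}+\frac dn\,q_{x_ux_v}w_{uv}. \tag{10}
$$

Let $\hat w$ and $\hat H$ be defined in the same way with $\hat x$ in place of $x$. Solve, to additive accuracy $1/n$,

$$
\begin{aligned}
\underset{\Pi}{\text{minimize}}\quad&\langle\Pi,\hat H^2\rangle\\
\text{subject to}\quad&0\preceq\Pi\preceq\mathbf I,\qquad\operatorname{tr}\Pi=M_\theta,\\
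&\Pi_{uu}\le e^{d^{0.9}}/n,\qquad u\in B.
\end{aligned} \tag{11}
$$

Let the columns of $U$ be the leading $M_\theta$ orthogonal eigenvectors of $\Pi$, scaled to norm $\sqrt{\nu N}$, and let $U_u$ be row $u$. On the unit sphere consider

$$
Q(a)=\frac1N\sum_{u\in B}\min\{\langle a,U_u\rangle^4,T^4\},\qquad T=e^{c_1d^{3/4}}, \tag{12}
$$

where $c_1>0$ is a sufficiently small constant. The net search of Appendix D-D returns approximate minimizers $a_k$, one for each variable of type $\theta$. Set

$$
\hat\xi^0_{u\to v,k}=\frac{\langle a_k,U_u-\hat w_{uv}U_v\rangle}{\nu(1-\hat w_{uv}^2)}. \tag{13}
$$

### C. Message passing and the final test

On the bulk, perform $L$ updates

$$
\hat\xi^{\,i+1}_{u\to v,k}=\begin{cases}\bar y_{uk}&\text{if }\bar y_{uk}\ne0,\\[2pt] \tanh\Big(\sum_{c\sim u,\,c\ne v}\rho_{\hat x_u\hat x_c,k}\,\hat\xi^{\,i}_{c\to u,k}\Big)&\text{otherwise.}\end{cases} \tag{14}
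$$

In the last update, sum over all neighbors and call the result $\hat h_u\in[-1,1]^M$.

For a test node $v$, let $\alpha_sd$ be the number of its bulk neighbors with $\hat x_u=s$. Let $S_{s,k}$ be the sum of $\hat h_{uk}/\sqrt d$ over these neighbors. Assign to $v$ the sign $\sigma$ that maximizes

$$
-d\,I^\beta_\sigma(\alpha)+\sum_k\log\Lambda^{\theta^k}_\sigma\big(\bar y_{vk},(S_{+,k},S_{-,k});\,m_{\theta^k}\alpha\big). \tag{15}
$$

A superscript $\beta$ means that $q_\pm$ is replaced by $\beta q_\pm$. The number $m_\theta$ is the $L$-th iterate of $\Phi_{\beta\lambda_\theta}$, started at $1-\epsilon$, $0$ or $1/\nu$ in the three cases of Section IV-B. Finally, align the global signs of the $J$ rounds by majority agreement of their labels $\hat x$ on the common bulk nodes.

**Theorem 2.** *In model (1) under Assumption 1, suppose $\gamma>1$. For suitable constants $J$ and $L$, this estimator runs in polynomial time and achieves exact recovery.*

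*Proof.* See Appendix D. ∎

## V. Discussion

The converse and the algorithm meet because they run the same recursion from different starting points. The converse reveals the auxiliary variables at a large constant distance from a node, which starts (3) at $m=1$. The algorithm starts it at a positive value whenever $m^*>0$. By Lemma 1, both approach $m^*$.

**Example 1.** Let $q_+=3$ and $q_-=2$, so that $\gamma_0\approx0.05$, and take a single type.

- For $\theta=(0.8,0.1)$ we have $\lambda=0.97$. Known auxiliary variables permit exact recovery for $\mu\ge9$. Unknown ones do not permit it for any $\mu$.
- For $\theta=(0.9,0.1)$ we have $\lambda=1.225$. Unknown auxiliary variables now permit exact recovery in polynomial time for all sufficiently large $\mu$.

We do not treat the boundary $\gamma=1$. Nor do we treat $q_+=q_-$, where the initial labels of Section IV-A are unavailable. The degree of the polynomial running time depends on the parameters and has not been optimized.

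## VI. Conclusion

For two symmetric communities with logarithmically many weak binary auxiliary variables, under Assumption 1, formula (8) gives the exact recovery threshold at every level of knowledge of those variables. The threshold is attained in polynomial time. It depends on how accurately the nuisance can be estimated, so a weak recovery transition of the auxiliary variables appears in the exact recovery threshold of the communities.

## Appendix A: Proof of Lemma 1

The law $\mathcal N(z,z)$ has density $e^{h-z/2}$ with respect to $\mathcal N(0,z)$. Hence both $1-F(z)$ and $1-\mathbb E\tanh^2(z+\sqrt zg)$ equal $e^{-z/2}\,\mathbb E\operatorname{sech}(\sqrt zg)$. The function $\operatorname{sech}$ is the characteristic function of a hyperbolic secant variable $\eta$ of variance one. Therefore

$$
F(z)=\mathbb E\tanh^2(z+\sqrt zg)=1-\mathbb E\,e^{-z(1+\eta^2)/2}. \tag{16}
$$

So $F$ is increasing and strictly concave, with $F(0)=0$, $F'(0)=1$ and $F<1$.

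It follows that $\Phi_\lambda(m)/m$ is strictly decreasing on $(0,1]$ and is at most one at $m=1$. Its limit at zero is $\infty$ if $\epsilon<1$ and is $\lambda$ if $\epsilon=1$. This identifies when $m^*=0$. It also gives $\Phi_\lambda(m)>m$ on $(0,m^*)$ and $\Phi_\lambda(m)<m$ on $(m^*,1]$.

These strict inequalities imply continuity of $m^*$. Since $\Phi_\lambda$ is nondecreasing, they also imply convergence of the iterates. Finally, $\Phi_\lambda(m)$ is strictly decreasing in $\epsilon$, and hence so is $m^*$. ∎

## Appendix B: Tree Approximation

For every fixed $y$,

$$
0<K_s\le e^{C\sqrt d},\qquad\mathbb EK_s(y,y_u)=1,\qquad\mathbb EK_s(y,y_u)^2\le C. \tag{17}
$$

In particular, $p_{uv}\le n^{-1+o(1)}$. Apply Hoeffding's inequality and a union bound over the $2^M=n^{O(1)}$ values of $y$. For any fixed node set $R$, with high probability,

$$
\sum_{u\in R:\,x_u=s'}K_s(y,y_u)=\frac{|R|}2+O(n^{0.6}),\qquad\sum_{u\in R}K_s(y,y_u)^2\le Cn\qquad\text{for all }y,s,s'. \tag{18}
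$$

Fix $\Delta=C_0d$ so that a Poisson variable, or a sum of independent Bernoulli variables, with mean at most $2\bar qd$ reaches $\Delta-1$ with probability at most $n^{-10}$. We consider the graph on a fixed set $B$ of $N=\beta n+O(1)$ nodes, where $0<\beta\le1$. The event $\mathcal D$ that all its degrees are at most $\Delta$ has probability at least $1-n^{-9}$.

The *label* of $u$ is $(x_u,y_u,\bar y_u)$. The ball $B_r(u)$ consists of the labeled nodes within distance $r$ of $u$, and the edges with an endpoint at distance less than $r$. A ball is *regular* if it is a tree with degrees at most $\Delta$.

Let $\mathcal T$ be the following random tree, and let $\mathcal T_r$ be its first $r$ generations. The root $o$ has uniform $x_o$ and $y_o$. For each $s$, a node $u$ has a Poisson$(\beta dq_s/2)$ number of children with community label $sx_u$. Each such child copies $y_{uk}$ with probability $(1+\rho_{s,k})/2$ and flips it otherwise, independently over $k$. Erasures are independent.

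The *skeleton* $\mathcal K$ is the tree with only its community labels. Given $\mathcal K$, the $M$ coordinates are independent, and those of one type are identically distributed.

**Lemma 2.** *Let $r=o(d/\log d)$.*

*(a) Uniformly over regular trees $\mathsf t,\mathsf t'$ and nodes $u\ne v$, the following hold up to a factor $1+O(n^{-1+o(1)})$:*

$$
\mathbb P(B_r(u)\cong\mathsf t)=\mathbb P(\mathcal T_r\cong\mathsf t),
$$

$$
\mathbb P\big(B_r(u)\cong\mathsf t,\ B_r(v)\cong\mathsf t',\ B_r(u)\cap B_r(v)=\emptyset\big)=\mathbb P(\mathcal T_r\cong\mathsf t)\,\mathbb P(\mathcal T_r\cong\mathsf t').
$$

*(b) Suppose that $|\varphi|\le n^{o(1)}$ on balls with degrees at most $\Delta$, and that $\mathbb E\varphi(\mathcal T_r)^2\le n^{o(1)}$. Then, uniformly under these bounds,*

$$
\mathbb E\Big[\mathbb 1_{\mathcal D}\Big|\frac1N\sum_{u\in B}\varphi(B_r(u))-\mathbb E\varphi(\mathcal T_r)\Big|\Big]\le n^{-1/2+o(1)}.
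$$

*Proof.* Let $\mathsf t$ have $i\le\Delta^{r+1}=n^{o(1)}$ nodes, of which $i_0$ have depth less than $r$. It has $(N-1)\cdots(N-i+1)/|\mathrm{Aut}\,\mathsf t|$ placements rooted at $u$. The required non-edges within a placement contribute a factor $1-O(n^{-1+o(1)})$.

By (17), each outside node independently avoids the $i_0$ inner nodes with probability $1-i_0\bar qd/n+O(n^{-2+o(1)})$. Up to the stated factor, the probability of the ball is therefore

$$
\frac{(\beta n)^{i-1}e^{-i_0\beta\bar qd}}{|\mathrm{Aut}\,\mathsf t|}\prod_{\text{nodes}}\mathbb P(\text{label})\prod_{\text{edges}}p_e=\mathbb P(\mathcal T_r\cong\mathsf t). \tag{19}
$$

The same count applies to two disjoint trees. This proves (a).

The tree $\mathcal T_r$ is regular with probability at least $1-n^{-9}$. By (a), the pair of balls at $u$ and $v$ is thus within total variation $n^{-1+o(1)}$ of two independent trees. Replacing $\varphi$ by zero on irregular balls changes the expression in (b) by at most $n^{-1+o(1)}$. After this replacement, the empirical average has mean squared error at most $n^{-1+o(1)}$. ∎

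A *message* is a family $(\xi_k)$ of functions of $\mathcal T$ with bounded fourth moments. We require that $\xi_k$ depend only on $\mathcal K$ and the labels of coordinate $k$, that it be odd in those labels, and that it be given by the same rule for all $k$ of one type. It has *quality* $m$ if

$$
\mathbb E[y_{ok}\xi_k\mid\mathcal K]\to m_{\theta^k}\quad\text{and}\quad\mathbb E[\xi_k^2\mid\mathcal K]\to m_{\theta^k}\quad\text{in }L^1.
$$

**Lemma 3.** *Let $\xi$ have quality $m$, and let $\xi_{ck}$ be its value on the subtree of a child $c$ of the root. Put $\xi'_k=\bar y_{ok}$ if $\bar y_{ok}\ne0$, and $\xi'_k=\tanh(\sum_c\rho_{x_ox_c,k}\xi_{ck})$ otherwise. Then $\xi'$ has quality $(\Phi_{\beta\lambda_\theta}(m_\theta))_\theta$. If $|\xi|\le1$, the same holds with $\operatorname{artanh}(\rho\xi)$ in place of $\rho\xi$.*

*Proof.* Condition on $\mathcal K$ and $y_{ok}=1$. The summands are independent. By oddness, their means are $\rho^2\mathbb E[y_{ck}\xi_{ck}\mid\mathcal K]$ and their second moments are $\rho^2\mathbb E[\xi_{ck}^2\mid\mathcal K]$.

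The sum of the means and the sum of the variances both tend in probability to $\beta\lambda_\theta m_\theta$. The sum of the fourth moments has expectation $O(1/d)$. Lyapunov's central limit theorem and (16) give the claim. Using $\operatorname{artanh}$ changes the sum by $O(d^{-3/2})$ per child, which does not affect the limit. ∎

## Appendix C: Proof of the Converse in Theorem 1

Take $\beta=1$ and a constant $r$. Let $m_\theta$ be the $(r-1)$-th iterate of $\Phi_{\lambda_\theta}$ from $1$. Since $\gamma<1$, Lemma 1 allows us to choose $r$ with $\Gamma(m)<1$.

On $\mathcal T_r$, observe the skeleton except for $x_o$, all values $\bar y$, and the values $y$ at depth $r$. Call a labeled tree *ambiguous* if the posterior probability of the false value of $x_o$ is at least $1/2$.

**Lemma 4.** *The tree $\mathcal T_r$ is ambiguous with probability at least $n^{-\Gamma(m)-o(1)}$.*

*Proof.* Let $P_\sigma$ be the law of the observation given $x_o=\sigma$. The probability in question is at least $\frac12\sum\min\{P_+,P_-\}$.

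Let $\alpha$ attain the minimum defining $\Gamma(m)$, and let $t$ maximize $\Psi(\alpha,\cdot\,;m)$. Keep only observations in which the root has $\lfloor\alpha_sd\rfloor$ children in community $s$. By Stirling's formula, these counts have probability $a_\sigma=n^{-I_\sigma(\alpha)+o(1)}$ under $P_\sigma$. Given the counts, the skeletons of the children's subtrees have the same law under both hypotheses.

Let $h_{ck}$ be the posterior mean of $y_{ck}$, under a uniform prior, given the observations in the subtree of $c$. Posterior means obey the $\operatorname{artanh}$ recursion of Lemma 3, starting from $y$ at depth $r$. Thus $h$ has quality $m$, and with high probability the skeletons satisfy

$$
\frac1d\sum_{c:\,x_c=s}\mathbb E[h_{ck}^2\mid\mathcal K]=m_{\theta^k}\alpha_s+o(1).
$$

Fix any sequence of such skeletons. As a reference law, make $\bar y_o$ and the subtrees independent, with uniform auxiliary values at their roots. The likelihood ratio of coordinate $k$ is

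$$
\Lambda_{\sigma,k}=\mathbb E_Y\Big[\prod_c(1+\rho_{\sigma x_c,k}Yh_{ck})\,\Big|\,\bar Y=\bar y_{ok}\Big].
$$

Under the reference law, the $h_{ck}$ are independent, symmetric and bounded by one. Expand the logarithm of the product and apply the central limit theorem. This shows that $(\Lambda_{+,k},\Lambda_{-,k})$ converges in law to the pair (4), with $z=m_{\theta^k}\alpha$.

By Jensen's inequality, $\mathbb E\Lambda_{\sigma,k}^j\le(1+C_j/d)^{O(d)}$ for every fixed integer $j$, positive or negative. So the expectations of $\Lambda_{+,k}^t\Lambda_{-,k}^{1-t}\log^i(\Lambda_{+,k}/\Lambda_{-,k})$ also converge, for $i=0,1,2$.

Put $\mathcal L=\log(a_+/a_-)+\sum_k\log(\Lambda_{+,k}/\Lambda_{-,k})$. Let $\mathbb E_t$ refer to the product law tilted by $\prod_k\Lambda_{+,k}^t\Lambda_{-,k}^{1-t}$. Then

$$
\mathbb E\min_\sigma\Big\{a_\sigma\prod_k\Lambda_{\sigma,k}\Big\}=n^{-\Psi(\alpha,t;m)+o(1)}\;\mathbb E_t\min\{e^{(1-t)\mathcal L},e^{-t\mathcal L}\}.
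$$

By Chebyshev's inequality, $\mathcal L/d\to-\partial_t\Psi$ in probability under the tilted law. This limit is zero if $0<t<1$, nonpositive if $t=1$, and nonnegative if $t=0$. In each case the last expectation is at least $e^{-o(d)}$. Averaging over the skeletons proves the lemma. ∎

Let $X$ count the nodes whose $r$-ball is regular and ambiguous. Lemmas 2(a) and 4 give $\mathbb EX\ge n^c$. Intersecting balls have centers within distance $2r$, so

$$
\mathbb EX^2\le(1+o(1))(\mathbb EX)^2+\Delta^{2r+1}\,\mathbb EX+n^2\,\mathbb P(\mathcal D^c).
$$

Hence $X\to\infty$ in probability.

Let $\mathcal F_v$ be generated by $A$, $\bar y$, all $x_u$ with $u\ne v$, and all $y_u$ at distance at least $r$ from $v$. Let $\zeta_v$ be the posterior probability, given $\mathcal F_v$, of the false value of $x_v$.

Suppose that (18) holds for $R=[n]$ and that $B_r(v)$ is regular, with $i_0$ inner nodes. The posterior weight of an assignment of the hidden labels is the product of three terms: its prior given $\bar y$, the edge factors of the ball, and the non-edge factors at the inner nodes. By (18), the third term is $\exp(-i_0\bar qd+o(1))$ for every assignment. By (19), the posterior is thus within a factor $1+o(1)$ of the tree posterior. Therefore $\sum_v\zeta_v\ge X/3$ with high probability.

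It suffices to consider a deterministic estimator $\hat x$. Let $\mathcal S=\{\hat x=\pm x\}$. Let $\mathcal S_v$ be the event that, up to a global sign, $\hat x$ differs from $x$ exactly at $v$. On $\mathcal S$ we have $\mathbb P(\mathcal S_v\mid\mathcal F_v)=\zeta_v$. The events $\mathcal S_v$ are disjoint for $n\ge3$, so

$$
1\ge\sum_v\mathbb P(\mathcal S_v)\ge\mathbb E\Big[\mathbb 1_{\mathcal S}\sum_v\zeta_v\Big].
$$

The sum inside the expectation tends to infinity in probability. Hence $\mathbb P(\mathcal S)\to0$. ∎

## Appendix D: Proof of Theorem 2

We analyze one round. A quantity is *negligible* if it is $O(e^{-cd^{3/4}})$ for some $c>0$. This property survives multiplication by $e^{O(\sqrt d)}$. For matrices, $G\approx G'$ means that $\|G-G'\|_F$ is negligible. Statements about the bulk and the reservoir are made with high probability, on $\mathcal D$ and (18).

We use the following form of the results of [26].

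**Lemma 5.** *Let $X$ be a real symmetric matrix of order $\Theta(n)$, with zero diagonal and independent centered entries above it. Suppose $|X_{uv}|\le C/\sqrt d$, $\mathbb EX_{uv}^2\le n^{-1+o(1)}$, and $\max_u\sum_v\mathbb EX_{uv}^2\le\tau^2+o(1)$ for a constant $\tau>0$. Then $\mathbb E\|X\|=O(1)$. For each fixed $z>\tau$, with high probability the matrix with entries*

$$
\mathbb 1_{u=v}\Big(1+\sum_c\frac{X_{uc}^2}{z^2-X_{uc}^2}\Big)-\frac{zX_{uv}}{z^2-X_{uv}^2}
$$

*is positive definite.*

*Proof.* The first claim is [26, Theorem 2.6]. By [26, Theorem 2.5], the nonbacktracking matrix of $X$ has spectral radius below $z$ with high probability. By [26, Lemma 4.1], the displayed matrix is then nonsingular at every real parameter $z'\ge z$. It tends to $\mathbf I$ as $z'\to\infty$, so it is positive definite by continuity. ∎

### A. Initial community labels

Write $K_s(y,y')=1+\sum_k\rho_{s,k}y_ky'_k+K'_s(y,y')$, and let $\mathbf K'_s$ be the matrix with entries $K'_s(y_u,y_v)$. Separating closed walks with distinct nodes from the others gives

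$$
\mathbb E\operatorname{tr}(\mathbf K'_s)^6\le n^6\sum_{S\subseteq[M],\,|S|\ge2}\ \prod_{k\in S}\rho_{s,k}^6+n^{5+o(1)}=O(n^6d^{-4}).
$$

By Markov's inequality,

$$
\|\mathbf K'_s\|=o(n/\sqrt d). \tag{20}
$$

The matrix $(y_{uk})$ has norm $O(\sqrt n)$, by Hoeffding's inequality for its Gram matrix. So the linear part of $K_s$ has norm $O(n/\sqrt d)$. Entrywise multiplication by $\mathbb 1_{x_ux_v=s}=(1+sx_ux_v)/2$ does not increase a spectral norm.

These bounds and Lemma 5, applied to $(A-p)/\sqrt d$, show that on the reservoir

$$
\Big\|A-\frac{\bar qd}n\mathbf 1\mathbf 1^T-\frac{(q_+-q_-)d}{2n}xx^T\Big\|=o(d).
$$

By the Davis–Kahan theorem, $\tilde x$ has $o(n)$ errors up to a global sign. The estimator is equivariant under this sign, so we take it to be positive.

For $v\in B$, the Cauchy–Schwarz inequality and (18) show that the sum of $p_{uv}$ over the erroneous reservoir nodes is $o(d)$. Conditionally on the labels and the reservoir graph, the vote $\sum_uA_{uv}\tilde x_u$ thus has mean $x_v(q_+-q_-)d/(2J)+o(d)$ and variance $O(d)$. Bernstein's and Markov's inequalities give

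$$
|\{v\in B:\hat x_v\ne x_v\}|\le n^{1-c}. \tag{21}
$$

### B. Approximate null vectors

In this subsection and the next, $\epsilon=1$, and $\theta$ is a fixed type with weights (9).

A *character* is one of the $2M$ functions $f_u=y_{uk}$ or $f_u=x_uy_{uk}$. Put $\kappa_f=\kappa(\theta^k)$ in the first case and $\kappa_f=\kappa(\theta^k_+,-\theta^k_-)$ in the second. By (9) and the normalization $\theta^k_->0$, we have $\kappa_f=1$ exactly when $f_u=y_{uk}$ with $k$ of type $\theta$.

Let $\ell=\lceil d^{3/4}\rceil$. For each character, define on the bulk graph

$$
V^0_{u\to v}=f_u,\qquad V^{j+1}_{u\to v}=(1-\kappa_f)f_u+\sum_{c\sim u,\,c\ne v}w_{uc}V^j_{c\to u},
$$

$$
V_u=(1-\kappa_f)f_u+\sum_{c\sim u}w_{uc}V^\ell_{c\to u}.
$$

On $\mathcal D$, for $j\le\ell$, these quantities are at most $(Cd)^{\ell+1}=n^{o(1)}$ in absolute value. Put $\delta_{u\to v}=V^{\ell+1}_{u\to v}-V^\ell_{u\to v}$. Since $V_u=V^{\ell+1}_{u\to v}+w_{uv}V^\ell_{v\to u}$, we obtain

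$$
\frac{V_v-w_{uv}V_u}{1-w_{uv}^2}=V^\ell_{v\to u}+\frac{\delta_{v\to u}-w_{uv}\delta_{u\to v}}{1-w_{uv}^2}. \tag{22}
$$

On $\mathcal T$, let $V^j$ be the value of the recursion at the root, with the sum taken over its children. Given the root label, $\sum_cw_{oc}f_c$ is compound Poisson with mean $\kappa_ff_o$ and variance $\tau^2$. The increment $V^{j+1}-V^j$ is a sum of such centered innovations at depth $j$, weighted by the products of $w$ along the paths from the root. So $V^j$ is a martingale, and conditionally on the root label,

$$
\mathbb EV^j=f_o,\qquad\mathbb E(V^{j+1}-V^j)^2=\tau^{2j+2},\qquad\mathbb E(V^j)^2=1+\tau^2+\dots+\tau^{2j}. \tag{23}
$$

Fix an even $i\ge4$, and let $b_j$ be the largest conditional $i$-th moment of $V^j$. Rosenthal's inequality for compound Poisson sums gives $b_{j+1}\le C+Cd^{1-i/2}b_j$. Thus all fixed moments are bounded, uniformly in $j$.

Let $W_1,W_2$ be the values $V^j$, with $j\ge\ell$, of two characters $y_1,y_2$ of type $\theta$. Fix $a\in\mathbb R^2$. Given the root label, $a_1W_1+a_2W_2$ is compound Poisson with mean $a_1y_{o1}+a_2y_{o2}$. Its third and fourth cumulants are $O(d^{-1/2})$.

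Its variance is $\tau^2\nu|a|^2+o(1)=(\nu-1)|a|^2+o(1)$. To see this, note that by sign symmetry the cross moment at a child $c$, given its label, is a bounded multiple of $y_{c1}y_{c2}$. That product has conditional mean $O(1/d)$ given the root label and $x_c$.

The conditional moments of $(W_1,W_2)$ up to order four therefore converge to those of $y_{ok}+\sqrt{\nu-1}\,g_k$, with $g_1,g_2$ independent standard normals. In particular,

$$
\mathbb EW_1^4\to3\nu^2-2,\qquad\mathbb EW_1^2W_2^2\to\nu^2,\qquad\mathbb E[y_{o1}W_1\,y_{o2}W_2]\to1. \tag{24}
$$

The two coordinates are independent and identically distributed given $\mathcal K$. So (23) and (24) imply $\mathbb E[W_1^2\mid\mathcal K]\to\nu$ and $\mathbb E[y_{o1}W_1\mid\mathcal K]\to1$ in $L^2$. Hence the message $V^\ell/\nu$ has quality $1/\nu$.

Return to the graph. Let $Z$ and $V$ be the $N\times2M$ matrices with entries $f_u/\sqrt N$ and $V_u/\sqrt N$, with one column per character. Let $W$ consist of the columns of $V$ with $\kappa_f=1$, and let $\boldsymbol\kappa=\operatorname{diag}(\kappa_f)$. Lemma 2(b), equation (23) and sign symmetry give

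$$
Z^TZ\approx\mathbf I,\qquad Z^TV\approx\mathbf I,\qquad W^TW\approx\nu\mathbf I,\qquad\|V\|_F^2=O(d). \tag{25}
$$

They also show that $\mathbf 1^TV/\sqrt N$, $x^TV/\sqrt N$ and $N^{-1}\sum_{u\sim v}\delta_{v\to u}^2$ are negligible.

The last term of (10) is a combination of $\mathbf 1\mathbf 1^T$ and $xx^T$ with coefficients $O(\sqrt d/n)$, so its product with $V$ is negligible. The other terms map $(V_u)$ to

$$
V_u-\sum_{v\sim u}w_{uv}\frac{V_v-w_{uv}V_u}{1-w_{uv}^2}.
$$

By (22) and the Cauchy–Schwarz inequality,

$$
HV\approx Z(\mathbf I-\boldsymbol\kappa),\qquad\text{and in particular}\qquad HW\approx0. \tag{26}
$$

### C. The semidefinite program

**Lemma 6.** *The solution of (11) satisfies $\Pi\approx\Pi_W$, where $\Pi_W$ is the orthogonal projection onto the column space of $W$.*

*Proof.* Call a matrix with $N$ rows *flat* if every row has squared norm at most $n^{-1+o(1)}$. The restriction of a flat matrix to $n^{1-c}$ rows is negligible.

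We first show that the errors in $\hat x$ do not matter. By (21), the sparse part of $\hat H-H$ is supported on $n^{1-c+o(1)}$ rows and columns, and its norm is $O(\sqrt d)$. The dense part has Frobenius norm at most $n^{-c/2+o(1)}$. Thus

$$
\hat HG\approx HG\qquad\text{for flat }G. \tag{27}
$$

Next let $H_0=H+Z\boldsymbol\kappa Z^T$, $X=w*(A-p)$ and $D=\operatorname{diag}(\sum_vA_{uv}w_{uv}^2)$. Expand $K_s$ in $w*p$. The constant term is the last term of (10), and the linear term is $Z\boldsymbol\kappa Z^T$ up to $o(1)$ in norm. The remainder has norm $o(1)$ by (20). Consequently, in spectral norm,

$$
H_0=\mathbf I+D-X+o(1).
$$

Fix $z\in(\tau,1)$. By (18), Lemma 5 applies conditionally on the labels. On $\mathcal D$ it gives $X\preceq z\mathbf I+D/z+o(1)\mathbf I$. Therefore

$$
H_0\succeq(1-z)(\mathbf I-D/z)-o(1)\mathbf I.
$$

Each $D_{uu}$ has conditional mean $\tau^2+o(1)$. By Bernstein's and Markov's inequalities, $D_{uu}\le\tau$ outside a set of at most $n^{1-c}$ nodes. The principal submatrix of $H_0$ on the other nodes is at least $c\mathbf I$.

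Now let $G$ be flat, and set its exceptional rows to zero. This changes $G$ negligibly, and $\|H_0\|=O(\sqrt d)$. We conclude that

$$
G\text{ flat and }H_0G\approx0\quad\Longrightarrow\quad G\approx0. \tag{28}
$$

The matrix $\Pi_W$ is feasible for (11), because its diagonal entries are at most $CM(Cd)^{2\ell+2}/N\le e^{d^{0.9}}/n$. Its objective value is negligible by (26) and (27). Hence $G=\Pi^{1/2}$, which is flat by the diagonal constraint, satisfies $HG\approx0$.

Put $\Xi=\boldsymbol\kappa Z^TG$, so that $\|\Xi\|=O(1)$. By (25) and (26), $H_0V\approx Z$. It follows that

$$
H_0(G-V\Xi)=HG+Z\Xi-H_0V\Xi\approx0.
$$

The matrix $G-V\Xi$ is flat, so (28) gives $G\approx V\Xi$. Then $Z(\mathbf I-\boldsymbol\kappa)\Xi\approx HG\approx0$.

The numbers $\kappa_f$ take finitely many values, so the rows of $\Xi$ with $\kappa_f\ne1$ are negligible. Thus $(\mathbf I-\Pi_W)G\approx0$. Finally,

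$$
\|\Pi-\Pi_W\|_F^2\le2M_\theta-2\langle\Pi,\Pi_W\rangle=2\|(\mathbf I-\Pi_W)G\|_F^2.\qquad∎
$$

### D. Rounding and message passing

By Lemma 6, (25) and the Davis–Kahan theorem, $U/\sqrt N\approx WO$ for some orthogonal matrix $O$. The truncated fourth power in (12) is $4T^3$-Lipschitz. For small $c_1$, replacing $U$ by $\sqrt NWO$ therefore changes $Q$ negligibly. By the eighth-moment bound, removing the truncation then costs at most $d^{O(1)}T^{-4}$.

Apply Lemma 2(b) to the monomials of degree four, and use sign symmetry and (24). Uniformly over unit vectors $a$,

$$
Q(a)=Q_0+\chi\Big(1-\sum_k(Oa)_k^4\Big)+\text{negligible},
$$

where $Q_0$ does not depend on $a$ and $\chi\to2$.

Let $e_k$ be the coordinate vectors, and let $\operatorname{dist}(a)$ be the distance from $a$ to the nearest *target* $\pm O^Te_k$. Since $\operatorname{dist}(a)^2=2(1-\max_k|(Oa)_k|)$,

$$
\tfrac12\operatorname{dist}(a)^2\le1-\sum_k(Oa)_k^4\le2\operatorname{dist}(a)^2. \tag{29}
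$$

The net search has two stages.

1. Evaluate $Q$ on a $0.01$-net of the sphere, and keep the points within $10^{-3}$ of the smallest value. By (29), every target has a kept point near it, and every kept point is within $0.04$ of a target. Distinct targets are at least $\sqrt2$ apart, so we can select one point for each antipodal pair.
2. Given a point within $\eta\le0.04$ of its target, minimize $Q$ over an $(\eta/10)$-net of the cap of radius $\eta$ around that point. By (29), the result is within $\eta/2$ of the same target, unless $\eta$ is already negligible. Repeat this $\lfloor c\,d^{3/4}\rfloor$ times, with $c$ small.

The resulting vectors $a_k$ are negligibly close to targets. Every net has $C^M=n^{O(1)}$ points and can be constructed in polynomial time.

We have thus recovered the columns of $W$ up to signs and order. For $\epsilon=1$, the decision (15) is invariant under a signed permutation of the coordinates within a type. We may therefore take the permutation to be the identity. By (22), the messages (13) then differ from $V^\ell_{u\to v}/\nu$ negligibly in mean square, over the edges whose endpoints are correctly labeled.

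For any $\epsilon$, define *ideal features* $h_u$ by running (14) with the true $x$, starting from $\bar y$, $0$ or $V^\ell/\nu$ as appropriate. They are functions of the $(\ell+L)$-ball. By Lemma 3, on the tree they have the quality $m$ used in (15).

By (21) and Markov's inequality, all but a negligible fraction of the edges have correct weights and negligible initial error. In $L$ updates, the exceptional set and the errors grow by a factor of at most $(C\Delta)^{L+1}$. Hence

$$
\hat x_u=x_u\ \text{ and }\ \|\hat h_u-h_u\|_\infty\text{ is negligible, for all but a negligible fraction of }u\in B. \tag{30}
$$

### E. The final test

**Lemma 7.** *With high probability over the labels and edges of the bulk and the reservoir, the conditional probability that (15) errs at any given test node is at most $n^{-\Gamma^\beta(m)+o(1)}+n^{-9}$.*

*Proof.* We treat $x_v=+$, since the other case is symmetric. Condition also on $y_v=y$ and $\bar y_v$. Write $m_k=m_{\theta^k}$, and define the measures

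$$
\pi_s=\frac2{\beta dq_s}\sum_{u\in B:\,\hat x_u=s}p_{uv}\,\delta_{\hat h_u}.
$$

We claim that for each fixed $C$, with high probability and uniformly over $y$ and $a,b\in[-C,C]^M$,

$$
\int\exp\Big(\sum_k\frac{a_kh_k}{\sqrt d}+\frac{b_kh_k^2}d\Big)\,\pi_s(\mathrm dh)=\exp\Big(\frac1d\sum_km_k\Big(\theta^k_sy_ka_k+\frac{a_k^2}2+b_k\Big)+o(1)\Big). \tag{31}
$$

The right side is bounded above and away from zero, so an additive error $o(1)$ suffices. The kernel, the integrand and its Lipschitz constant are all $e^{O(\sqrt d)}$. By (30), we may replace $(\hat x,\hat h)$ by $(x,h)$. Up to a factor $1+O(1/n)$, the left side becomes the average over $u\in B$ of

$$
2\cdot\mathbb 1_{x_u=s}\prod_k(1+\rho_{s,k}y_ky_{uk})\exp\Big(\frac{a_kh_{uk}}{\sqrt d}+\frac{b_kh_{uk}^2}d\Big).
$$

Expand this expression in monomials of $(y_u,h_u)$, each bounded by one. The suprema over $(y,a,b)$ of the absolute coefficients sum to $e^{O(\sqrt d)}$. Apply Lemma 2(b) to each monomial. The expected supremum of the deviation from the tree value, on $\mathcal D$, is then at most $n^{-1/2+o(1)}$.

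On the tree, the conditional expectation given $\mathcal K$ factors over $k$. By oddness, factor $k$ equals

$$
1+\frac1d\Big(\theta^k_sy_ka_k\,\mathbb E[y_{ok}h_k\mid\mathcal K]+\Big(\frac{a_k^2}2+b_k\Big)\mathbb E[h_k^2\mid\mathcal K]\Big)+O(d^{-3/2}).
$$

The two conditional moments are bounded, depend on $k$ only through its type, and converge to $m_k$. This proves (31).

Let $g$ have independent coordinates $g_k\sim\mathcal N(m_k\theta^k_sy_k/\sqrt d,\,m_k)$. A direct expansion shows that the law of $g$ also satisfies (31). This remains true if the integrand is multiplied by $\exp(-Cd^{-3/2}\sum_k|g_k|^3)$.

Now let $\psi(S)=\sum_k\psi_k(S_{+,k},S_{-,k})$, where the derivatives of the $\psi_k$ of orders one to three are uniformly bounded. Taylor's theorem and (31) give, uniformly in $S$,

$$
\int e^{\psi(S+h^{(s)}/\sqrt d)}\,\pi_s(\mathrm dh)\le e^{o(1)}\,\mathbb E\,e^{\psi(S+g^{(s)}/\sqrt d)}. \tag{32}
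$$

The superscript $(s)$ means that the vector is added to $(S_{s,k})_k$.

Fix neighbor counts $D_s=\alpha_sd\le\Delta$. We have $\sum_{u\in B}p_{uv}=\beta\bar qd+o(1)$. So a given neighbor set with these counts has probability $(1+o(1))e^{-\beta\bar qd}\prod p_{uv}$, with the product taken over the set.

Bound the sum over sets by a sum over ordered tuples with repetition, divided by $D_+!\,D_-!$. The resulting Poisson factor is at most $e^{-dI^\beta_+(\alpha)}$. Hence

$$
\mathbb E\big[e^{\psi(S)};\text{ counts}=(D_+,D_-)\big]\le(1+o(1))\,e^{-dI_+^\beta(\alpha)}\int e^{\psi(S)}\,\mathrm d\pi_+^{\otimes D_+}\,\mathrm d\pi_-^{\otimes D_-}.
$$

Apply (32) to the $O(d)$ factors, one at a time. At a total cost of $e^{o(d)}$, the $S_{s,k}$ become independent $\mathcal N(m_k\alpha_s\theta^k_sy_k,\,m_k\alpha_s)$ variables.

For any $t\in[0,1]$, the indicator of an error in (15) is at most

$$
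\exp\big((1-t)d\,(I^\beta_+(\alpha)-I^\beta_-(\alpha))+\psi(S)\big),\qquad\text{where}\quad\psi_k=(1-t)\log\frac{\Lambda_-^{\theta^k}}{\Lambda_+^{\theta^k}}.
$$

Each $\psi_k$ is built from affine functions and $\log\cosh$, so it has the required bounded derivatives.

After the Gaussian replacement, average over $(y_v,\bar y_v)$. The coordinates are independent, and coordinate $k$ has density $\Lambda^{\theta^k}_+$ with respect to the reference law of (4). It therefore contributes $\exp(-\mathcal C_t^{\theta^k}(m_k\alpha))$.

The probability of an error with these counts is thus at most $\exp(-d\Psi^\beta(\alpha,t;m)+o(d))$. Choose the best $t$ for each $\alpha$, and sum over the $O(d^2)$ pairs of counts. Larger counts have probability at most $n^{-9}$. ∎

By Lemma 1 and the continuity of $\Gamma$, we have $\Gamma^\beta(m)\to\gamma$ when first $L\to\infty$ and then $J\to\infty$. Fix $J$ and $L$ with $\Gamma^\beta(m)>1$. Lemma 7 and a union bound show that each test group is labeled without error, up to the sign of its round.

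Any two bulks share at least $n/5-O(1)$ nodes, so (21) shows that the signs are aligned correctly. The semidefinite programs, the net searches and all other steps take polynomial time. This proves Theorem 2. ∎

## Appendix E: Proof of Corollaries 1–3

For $\epsilon=0$ we have $m^*=\mathbf 1$ and $\mathcal C^\theta_t(z)=\frac12t(1-t)(z_++z_-)(\theta_+-\theta_-)^2$. Then $\Psi$ is convex in $\alpha$ and concave in $t$. Put $\Omega=\sum_\theta\mu_\theta(\theta_+-\theta_-)^2$. Exchanging the minimum and the maximum gives

$$
\gamma=\max_t\Big\{\bar q-\tfrac12\big(q_+^tq_-^{1-t}+q_-^tq_+^{1-t}\big)e^{-t(1-t)\Omega/2}\Big\}.
$$

The expression is concave in $t$ and symmetric about $1/2$, which proves Corollary 1. The same calculation with $\Omega=0$ gives $\Gamma(\mathbf 0)=\gamma_0$ for every $\epsilon$.

Call a type *informative* at $\epsilon$ if either $\epsilon<1$ and $\theta_+\ne\theta_-$, or $\epsilon=1$ and $|\theta_+|\neq|\theta_-|$. For such a type and $z\ne0$, the two laws in (4) differ. This is seen from the means given $\bar Y=1$ in the first case, and from the second moments in the second. For any other type, $\mathcal C^\theta_t\equiv0$.

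**Lemma 8.** *Let $m'\le m$ and $\epsilon'\ge\epsilon$. Suppose $m'_\theta<m_\theta$ for some type that is informative at $\epsilon$. Then $\Gamma$ at $(m',\epsilon')$ is strictly smaller than $\Gamma$ at $(m,\epsilon)$.*

*Proof.* Let $\alpha$ be a minimizer at $(m,\epsilon)$. By the heat equation, $\mathcal C^\theta_t(z)$ is continuously differentiable in $z$ up to the boundary of the quadrant. Both $I_+$ and $I_-$ have slope $-\infty$ at $\alpha_s=0$. So both coordinates of $\alpha$ are positive.

The informative type makes $\Psi(\alpha,\cdot\,;m)$ strictly concave, with a unique maximizer $t^*$. By Danskin's theorem, $\nabla_\alpha\Psi(\alpha,t^*;m)=0$. If $t^*$ were $0$ or $1$, then $\alpha$ would minimize $I_-$ or $I_+$, and $\Gamma(m)$ would be zero. This contradicts $\Gamma(m)\ge\gamma_0>0$. Hence $I_\pm(\alpha)<\Gamma(m)$.

The test at $(m',\epsilon')$ is obtained from the test at $(m,\epsilon)$ by rescaling $S$, adding independent Gaussian noise, and erasing further. By Jensen's inequality, no $\mathcal C^\theta_t$ increases.

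For the informative type, the added noise has full support. Equality for some $0<t<1$ would then force $\Lambda_+/\Lambda_-$ to be a function of $\bar Y$ alone. Since $\bar Y$ has the same law under both hypotheses, the two laws would coincide, which is false.

So at $(m',\epsilon')$ we have $\Psi(\alpha,t;m')<\Gamma(m)$ for every $t\in[0,1]$. Compactness of $[0,1]$ completes the proof. ∎

Corollary 3 follows from Lemmas 1 and 8 and the continuity of $\Gamma$.

For Corollary 2, deleting a type amounts to setting $m_\theta=0$. An inactive type contributes nothing to (7), and Lemma 8 applies to an active one.

Finally, let $\mu_\theta\to\infty$ for an active type. The minimizers $\alpha$ stay in the compact set $\{I_+\le\bar q\}$ and satisfy $\mu_\theta\,\mathcal C^\theta_{1/2}(m^*_\theta\alpha)\le\bar q$. This forces $\alpha\to0$. Hence $\gamma\ge I_+(\alpha)\to\bar q$. ∎
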